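# The Worst-Case $\mathsf E_\gamma$-Mixing Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how slowly a Markov chain can mix in $\mathsf E_\gamma$-divergence when the rows of its kernel have likelihood ratios at most $e^\alpha$. From time $e^\alpha+C$ on, where $C$ is an absolute constant, binary randomized response is exactly the slowest such chain, for all $\gamma\ge1$ and all finite alphabets. This statement fails at every time below $e^\alpha+1$. For each fixed $\gamma>1$, we also find the sharp asymptotics of the worst zero-error mixing time as $\alpha\to\infty$. The leading constant is strictly smaller than the best one previously known, by a factor that tends to $e$ as $\gamma$ grows. Neither result assumes reversibility.**

## I. Introduction

Let $K$ be the kernel of an ergodic Markov chain on a finite set $\mathcal X$, with stationary distribution $Q^*$. For $\gamma\ge1$, write $\mathsf E_\gamma(P\|Q)=\sum_y(P(y)-\gamma Q(y))_+$ and
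$$d_\gamma^K(n)=\max_x\mathsf E_\gamma(K^n(\cdot|x)\|Q^*),\qquad t_\gamma^K(\varepsilon)=\min\{n\ge1:d^K_\gamma(n)\le\varepsilon\}.$$
The case $\gamma=1$ is total variation. For $\alpha>0$, let $\mathcal F_\alpha$ consist of the kernels, on finite alphabets of any size, with $0<K(y|x)\le e^\alpha K(y|x')$ for all $x,x',y$. These are the $\alpha$-locally differentially private (LDP) kernels. We study
$$t^\star_\gamma(\varepsilon)=\sup_{K\in\mathcal F_\alpha}t^K_\gamma(\varepsilon).$$

Zamanlooy, Asoodeh, Diaz and Calmon [1, Theorem 4] used a non-linear strong data processing inequality (SDPI) to prove that, for $1<\gamma<e^\alpha$,
$$t_\gamma^\star(0)\le\left\lceil\frac{\log\zeta(\gamma)}{\log\zeta(e^\alpha)}\right\rceil,\qquad\zeta(a)=\frac{a-1}{a+1}.\tag{1}$$
Nuradha, George and Hirche extended this method to quantum channels [2] and to approximate LDP [3]. On $\mathcal F_\alpha$, their SDPI coincides with that of [1]. The geometric rate $\zeta(e^\alpha)$ also follows from Birkhoff's contraction theorem (see [4]). Vandenbroucque, Esposito and Gastpar [5, Theorem 14] showed that binary randomized response maximizes the one-step Rényi contraction coefficients over $\mathcal F_\alpha$. At order $\infty$, their result gives the slower rate $1-e^{-\alpha}$. To our knowledge, (1) is still the best bound on $t_\gamma^\star(0)$.

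The SDPI behind (1) is tight, even after iteration. However, it compares two arbitrary trajectories and does not use the stationarity of one of them. By using stationarity, we obtain the following results.

- Theorem 1 gives the exact value of $\max_{K\in\mathcal F_\alpha}d^K_\gamma(n)$ for all $\alpha$, all $\gamma$ and all $n\ge e^\alpha+C$. In this range, $\zeta(\gamma)$ in (1) is replaced by $\gamma-1$, and the inequality becomes an equality. The threshold is optimal up to the value of $C$, which we do not compute.
- Theorem 2 determines $\lim_{\alpha\to\infty}e^{-\alpha}t^\star_\gamma(0)$ for every $\gamma>1$. For $\gamma=2$, the limit is $0.278\ldots$, whereas (1) gives $0.549\ldots$.
- Section VI interprets these results as privacy amplification. For reversible kernels with nonnegative spectrum, it also solves the zero-error problem exactly at all times.

**Notation.** Throughout, $L=e^\alpha$ and $\zeta=\zeta(L)$, so that $L-1=(L+1)\zeta$. Kernels act on functions by $Kf(x)=\sum_yK(y|x)f(y)$. For a measure $\mu$, we write $\mu f$ for the integral of $f$ and $|\mu|$ for the total mass. We set $\operatorname{osc}f=\max f-\min f$.

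## II. Preliminaries

### A. Relative Error

Define
$$M_n=M_n(K)=\max_{x,y}\frac{K^n(y|x)}{Q^*(y)}-1.$$
This sequence is nonincreasing, and $t^K_\gamma(0)\le n$ if and only if $M_n\le\gamma-1$.

### B. Contraction and Minorization

Let $\eta$ be the total variation contraction coefficient of $K\in\mathcal F_\alpha$. Then $\operatorname{osc}(Kf)\le\eta\operatorname{osc}f$ and $d_1^K(n)\le\eta^n$. Moreover, $\eta\le\zeta$ [6, Corollary 11]. Put
$$\nu(y)=\min_xK(y|x),\qquad c=|\nu|,\qquad\kappa=(Lc-1)/\zeta.$$
We have $\nu\le K(\cdot|x)\le L\nu$, so $\kappa\ge0$. Doeblin's bound reads
$$\eta\le1-c=\zeta\Big(1-\frac{\kappa-1}{L}\Big).\tag{2}$$

### C. Oscillation Estimates

**Lemma 1.** *Let $K\in\mathcal F_\alpha$, fix $y$, and put $w_j=\operatorname{osc}(K^j1_y)$. For all $x$ and $n\ge1$,*
$$\left|\frac{K^n(y|x)}{Q^*(y)}-1\right|\le\frac{(L-1)w_n-\sum_{j>n}w_j}{\sum_{j\ge1}w_j},\tag{3}$$
*where the right side is read as $0$ if $w_1=0$. For $n\ge0$, with the convention $1/0=\infty$,*
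$$\frac1{M_{n+1}}\ge\frac1{M_n}+\frac{\eta^{-n}}{L-1}.\tag{4}$$

*Proof.* Every $g\ge0$ satisfies
$$\max Kg\le L\min Kg,\quad\text{that is,}\quad\min Kg\ge\frac{\operatorname{osc}(Kg)}{L-1}.\tag{5}$$
Let $f=1_y$. Apply (5) to $K^{j-1}f-\min K^{j-1}f$ and to $\max K^{j-1}f-K^{j-1}f$. It shows that at step $j$ the minimum rises, and the maximum falls, by at least $w_j/(L-1)$. Both converge to $Q^*(y)$. Hence $Q^*(y)\ge\sum_{j\ge1}w_j/(L-1)$. Also, $Q^*(y)$ lies in $[\min K^nf,\max K^nf]$, at distance at least $\sum_{j>n}w_j/(L-1)$ from both ends. This proves (3).

For (4), we may assume $M_{n+1}>0$. Choose $x,y$ attaining it, and put $\Delta=K^{n+1}f(x)-Q^*f$ and $g=Kf-\min Kf$. Then $\Delta=K^ng(x)-Q^*g\le M_nQ^*g$, and $\Delta\le\eta^nw_1$. By (5),
$$Q^*f=Q^*g+\min Kf\ge\frac{\Delta}{M_n}+\frac{\Delta\eta^{-n}}{L-1}.$$
Dividing by $\Delta$ gives (4). ∎

## III. Worst-Case Mixing Time of Contractive Kernels

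We begin with the extremal examples. For $0\le\delta<L$, let $\lambda=\zeta(1-\delta/L)$, and define a kernel on $\{0,1\}$ by
$$K_\delta(1|0)=\frac{\lambda}{L-1},\qquad K_\delta(1|1)=\frac{L\lambda}{L-1}.$$
It belongs to $\mathcal F_\alpha$ because $\lambda\le\zeta$. The kernel $K_0$ is binary randomized response. Since $K_\delta^n(1|1)=Q^*(1)+\lambda^nQ^*(0)$,
$$M_n(K_\delta)\ge\lambda^{n-1}(L-1-L\lambda)=\zeta^n(1+\delta)(1-\delta/L)^{n-1}.\tag{6}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\alpha>0$, $\gamma\ge1$ and $n\ge e^\alpha+C$,*
$$\max_{K\in\mathcal F_\alpha}d^K_\gamma(n)=d_\gamma^{K_0}(n)=\tfrac12(1+\zeta^n-\gamma)_+.\tag{7}$$
*Consequently, if $\varepsilon\ge0$ and $0<\gamma-1+2\varepsilon\le\zeta^{e^\alpha+C}$, then*
$$t^\star_\gamma(\varepsilon)=\left\lceil\frac{\log(\gamma-1+2\varepsilon)}{\log\zeta(e^\alpha)}\right\rceil.$$
*For every $1\le n<e^\alpha+1$, the first equality in (7) fails at $\gamma=1+\zeta^n$.*

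For large $\alpha$ and $\varepsilon=0$, this covers every fixed $\gamma\in(1,1+e^{-2})$. The next theorem treats all $\gamma>1$. Let $W$ be the Lambert function, the inverse of $t\mapsto te^t$ on $[0,\infty)$.

**Theorem 2.** *For every $\gamma>1$,*
$$\lim_{\alpha\to\infty}e^{-\alpha}\,t^\star_\gamma(0)=\begin{cases}\dfrac12\log\dfrac1{\gamma-1},&\gamma\le1+e^{-2},\\[2mm] W\Big(\dfrac1{e(\gamma-1)}\Big),&\gamma\ge1+e^{-2}.\end{cases}$$
*Two-state kernels achieve the limit.*

The limit equals $\phi^{-1}(\gamma-1)$, where $\phi$ is the continuous, strictly decreasing function
$$\phi(t)=e^{-2t}\max_{\delta\ge0}(1+\delta)e^{-\delta t}=\begin{cases}e^{-1-t}/t,&0<t\le1,\\ e^{-2t},&t\ge1.\end{cases}$$
The bound (1) corresponds to the strictly larger function $2/(e^{2t}-1)$. Thus Theorem 2 improves its constant for every $\gamma$, and the ratio of the two constants tends to $e$ as $\gamma\to\infty$.

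Both theorems rest on two propositions, which treat small and large $\kappa$ respectively. They are proved in Sections IV and V.

**Proposition 1.** *For each $\beta\in(0,1)$, there is $C_\beta$ with the following property. If $K\in\mathcal F_\alpha$, $\kappa\le2-\beta$ and $n\ge C_\beta(1+\log L)$, then*
$$\max_{x,y}\left|\frac{K^n(y|x)}{Q^*(y)}-1\right|\le\zeta^n\sup_{\delta\ge0}(1+\delta)e^{-\delta(n-C_\beta)/L}.$$

**Proposition 2.** *Consider a sequence of triples $(\alpha,K,n)$ with $K\in\mathcal F_\alpha$, $L\to\infty$, $\liminf Lc\ge3$ and $n/L\to t\in(0,1]$. Then $\limsup M_n(K)\le e^{-1-t}/t$.*

Since $Lc=1+\kappa\zeta$, the condition on $Lc$ is equivalent to $\liminf\kappa\ge2$.

*Proof of Theorem 1.* We first claim that there are $\beta\in(0,1/4]$ and $L_0$ such that
$$M_{\lceil L\rceil}\le\zeta^{\lceil L\rceil}\quad\text{whenever }L\ge L_0\text{ and }\kappa>2-\beta.\tag{8}$$
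Otherwise, there is a sequence of counterexamples with $L\to\infty$ and $\liminf Lc\ge3$. Apply Proposition 2 at time $\lceil0.9L\rceil$, and then iterate (4) using $\eta\le e^{-c}$. This gives
$$\liminf\frac1{M_{\lceil L\rceil}}\ge0.9e^{1.9}+\int_{0.9}^1e^{3s}\,ds>7.7>e^2=\lim\zeta^{-\lceil L\rceil},$$
a contradiction.

Next we show that, for a large enough absolute constant $C$ and all $n\ge L+C$,
$$M_n\le\zeta^n,\qquad d_1^K(n)\le\zeta^n/2.\tag{9}$$

Suppose $\kappa\le2-\beta$. Take $C\ge C_\beta$ so large that $L+C\ge C_\beta(1+\log L)$ for all $L>1$. Then Proposition 1 applies and its supremum equals $1$. Both parts of (9) follow.

Suppose $\kappa>2-\beta$. By (2), $\eta\le\zeta e^{-3/(4L)}$, so $\eta^j\le\zeta^j/2$ for $j\ge L$. This proves the second part of (9). It also shows that
$$\frac{\eta^{-j}}{L-1}\ge\frac{2\zeta^{-j}}{L-1}=\zeta^{-j-1}-\zeta^{-j}\qquad(j\ge L).$$
If $L\ge L_0$, the first part of (9) now follows by induction from (8) and (4). If $L<L_0$, then (4) gives
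$$M_n\le(L-1)\eta^{n-1}\le(L_0+1)e^{-3(n-1)/(4L_0)}\zeta^n,$$
which is at most $\zeta^n$ when $C$ is large.

The function $\gamma\mapsto d_\gamma^K(n)$ is convex. By (9), it is at most $\zeta^n/2$ at $\gamma=1$ and vanishes for $\gamma\ge1+\zeta^n$. Hence it is at most $\frac12(1+\zeta^n-\gamma)_+$. The kernel $K_0$ gives equality, since its stationary distribution is uniform and $K_0^n(1|1)=(1+\zeta^n)/2$. The formula for $t^\star_\gamma(\varepsilon)$ follows.

Finally, if $n<L+1$, the right side of (6) has positive derivative at $\delta=0$. Thus $M_n(K_\delta)>\zeta^n$ for small $\delta>0$. ∎

*Proof of Theorem 2.* Fix $t>0$ and let $n=\lceil tL\rceil$. It suffices to prove that $\sup_{K\in\mathcal F_\alpha}M_n(K)\to\phi(t)$.

The lower bound is (6) with $\delta=(1/t-1)_+$. For $t>1$, the upper bound follows from (9). For $t\le1$, take any sequence of kernels and pass to a subsequence along which $\kappa$ converges in $[0,\infty]$. If the limit is below $2$, Proposition 1 gives $\limsup M_n\le\phi(t)$. Otherwise, Proposition 2 does. ∎

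**Remark.** The factor $e$ cannot be gained uniformly in $\gamma$. On $\{0,\dots,N\}$, take
$$K(y|x)=\frac{1+(L-1)1\{y=(x-1)_+\}}{L+N}.$$
Then $Q^*(1)\le N/L$ and $K^{N-1}(1|N)=1-O(N^2/L)$. Taking $N=\lfloor\theta L/\gamma\rfloor$, for any fixed $\theta<1$, shows that (1) is asymptotically sharp when $\sqrt L\ll\gamma\ll L$. We leave open the regime in which $\gamma\to\infty$ with $\gamma=O(\sqrt L)$.

## IV. Mixing Time Through a Dominant Eigenvalue

When $\kappa<2$, the kernel has at most one slow mode. The oscillations in (3) are then either negligible or almost geometric.

*Proof of Proposition 1.* Fix $f=1_y$ with $w_1>0$. Let $\bar\nu=\nu/c$, and let $T=K/\zeta$ act on the complex Hilbert space $L^2(\bar\nu)$ modulo constants.

The density $k_x=K(\cdot|x)/\bar\nu$ has mean $1$ and values in $[c,Lc]$. Integrating $(k_x-c)(Lc-k_x)\ge0$ gives the Bhatia–Davis bound
$$\operatorname{Var}_{\bar\nu}(k_x)\le(1-c)(Lc-1)=\zeta^2\,\frac{\kappa(L+1-\kappa)}L\le\zeta^2\max\{1,\kappa\}.$$
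Since $Kg(x)-\bar\nu g=\bar\nu[(k_x-1)g]$, we obtain, for real $g$,
$$\|T\|_{\rm HS}^2\le\max\{1,\kappa\}\le2-\beta,\qquad\operatorname{osc}(Tg)\le3\|g\|,\qquad\|g\|\le\operatorname{osc}g.\tag{10}$$
Here HS denotes the Hilbert–Schmidt norm. Let $r$ be the spectral radius of $T$, so that $\zeta r\le\eta$. Put $r_0=\sqrt{1-\beta/4}$. Write $T$ in upper triangular Schur form, with an eigenvalue $\lambda$ of modulus $r$ first.

*Case 1: $r\le r_0$.* Take the largest index $i$ for which the leading $(i-1)\times(i-1)$ block has squared HS norm at most $1-\beta/2$. By maximality and (10), the block with indices above $i$ obeys the same bound. Thus $T$ is block triangular with at most three diagonal blocks, each of norm at most $r_0$. The middle block is a single eigenvalue.

Expand $T^j$ in its block-diagonal and off-diagonal parts. Any word with three off-diagonal factors vanishes, so $\|T^j\|=O(j^2r_0^j)$. By (10), the right side of (3) is at most
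$$(L-1)w_n/w_1\le3(L+1)\|T^{n-2}\|\,\zeta^n.$$
This is at most $\zeta^n$ if $C_\beta$ is large.

*Case 2: $r>r_0$.* Write $r=1-\delta/L$ with $\delta\ge0$. By (2), $\kappa\le1+\delta$. Hence
$$U:=T/\lambda=\begin{pmatrix}1&b\\0&R\end{pmatrix},\qquad\|b\|^2+\|R\|^2\le\theta^2:=\frac{\min\{2-\beta,1+\delta\}}{r^2}-1.$$
We have $\theta^2\le\theta_0^2:=(2-\beta)/r_0^2-1<1$. Since $r^2\ge3/4$, we also have $\theta^2\le4\delta$. All other eigenvalues of the real operator $T$ have modulus below $r$, so $\lambda$ is real.

The triangular form shows that $U^j$ converges, with $\|U^j-U^\infty\|\le\theta^j/(1-\theta)$. Put $\rho=\zeta r$, $a_j=w_j/\rho^j=\operatorname{osc}(U^jf)$ and $a=\lim a_j$. Write $U^j-U^\infty=U(U^{j-2}-U^\infty)U$ and use (10). For $j\ge4$, this yields
$$|a_j-a|\le e_ja_1,\qquad e_j:=\frac{16\min\{1,\delta\}\,\theta_0^{j-4}}{1-\theta_0}.$$
Fix $m\ge3$, depending only on $\beta$, such that $E:=\sum_{j>m}e_j\le\min\{1,\delta\}/6$. Let $S=\rho/(1-\rho)$, and note that $S\le(L-1)/2$.

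We first bound the denominator of (3). Since $w_{j+m}\le\zeta^mw_j$,
$$a_j\ge r^ma_{j+m}\ge r^ma-e_{j+m}a_1.$$
In particular, $a_1\ge r^ma/(1+E)$. Therefore
$$\sum_{j\ge1}w_j\ge\rho(1-E)a_1+r^ma(S-\rho)\ge r^maS\big(1-2E(1-\rho)\big)\ge r^{m+1}aS.$$
The last step uses $1-\rho\le(2+\delta)/L$, which gives $2E(1-\rho)\le\delta/L$. The denominator is also at least $w_1=\rho a_1$.

Since $L-1-S=S(1+\delta)/r$, the numerator of (3) is at most
$$\rho^n\big[aS(1+\delta)/r+2(L-1)e_na_1\big].$$
For large $C_\beta$, the assumption on $n$ ensures that $2(L+1)e_n\le\delta/L$. The quotient is then at most
$$\rho^n\Big[(1+\delta)r^{-m-2}+\frac{\delta}{Lr}\Big]\le\zeta^n(1+\delta)r^{n-m-3},$$
where we used $1+\delta/L\le1/r$. Taking $C_\beta\ge m+3$ and using $r\le e^{-\delta/L}$ completes the proof. ∎

## V. Mixing Time Through Excursions

For larger $\kappa$, there may be many slow modes. The proof of Proposition 2 needs two results. The first reduces the problem to a bounded number of states, and the second is a sharp inequality for such chains.

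In this section, $\|\cdot\|$ denotes the largest $\ell^1$ norm of a row. The first lemma is in the spirit of the structure theory of idempotent [7] and almost idempotent [8] channels. We prove it directly.

**Lemma 2.** *Consider a sequence of Markov kernels $P$ on finite sets $\mathcal X$ with $\sum_y\max_xP(y|x)\le k_0$, together with integers $h\to\infty$. Eventually, there are integers $d\le h$ and $q\le k_0+1$, and Markov kernels $\Phi$ from $\mathcal X$ to $\{1,\dots,q\}$ and $\Sigma$ from $\{1,\dots,q\}$ to $\mathcal X$, such that*
$$\|P^d-\Phi\Sigma\|\to0,\qquad\sum_i\Sigma(y|i)\le(1+o(1))\max_xP(y|x)\ \text{ uniformly in }y.$$

*Proof.* The measures $\mu_j(y)=\max_xP^j(y|x)$ decrease with $j$. By the pigeonhole principle among the powers of $3$, there is $j\le h/2$ with $|\mu_j|-|\mu_{3j}|\le\xi^3$, where $0<\xi\to0$. Let $\mu=\mu_j$. For $y$ in its support and $i=1,2,3$, put
$$p_i(x,y)=\frac{P^{ij}(y|x)}{\mu(y)}\in[0,1],\qquad m(y)=\max_xp_3(x,y),\qquad s(y)=\sum_z\mu(z)p_1(z,y).$$
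Then $m\le\min\{1,s\}$ and $\mu(1-m)=\mu(s-m)\le\xi^3$. Call $y$ *good* if $m(y)\ge1-\xi^2$ and $s(y)\le1+\xi^2$. The remaining points have $\mu$-mass at most $2\xi$.

For good $y$, let $B_y=\{z:p_2(z,y)\ge1-\xi\}$. Some $x$ satisfies $\sum_zP^j(z|x)p_2(z,y)\ge1-\xi^2$. Markov's inequality gives $\mu(B_y)\ge P^j(B_y|x)\ge1-\xi$.

For $z\in B_y$, the inequality $|a-b|\le a+b-2ab$ on $[0,1]^2$ gives
$$\|p_1(z,\cdot)-p_1(\cdot,y)\|_{L^1(\mu)}\le1+s(y)-2p_2(z,y)\le3\xi.$$
If $B_y$ meets $B_{y'}$, it follows that $\|p_1(\cdot,y)-p_1(\cdot,y')\|_{L^1(\mu)}\le6\xi$. Hence
$$|p_2(x,y)-p_2(x,y')|\le6\xi\quad\text{for all }x.\tag{11}$$

Choose a maximal disjoint family $B_{y_1},\dots,B_{y_q}$. Then $q(1-\xi)\le|\mu|\le k_0$. Partition the good points into sets $\mathcal S_i$ such that $B_y$ meets $B_{y_i}$ for every $y\in\mathcal S_i$. For $z\in B_{y_i}$, (11) gives $1\ge P^{2j}(\mathcal S_i|z)\ge(1-7\xi)\mu(\mathcal S_i)$. Also, $\sum_i\mu(\mathcal S_i)\ge q(1-\xi)-2\xi$. Thus each $\mu(\mathcal S_i)$ is $1+O(\xi)$.

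Take $d=2j$, and let $\Sigma(\cdot|i)$ be the normalized restriction of $\mu$ to $\mathcal S_i$. Let $\Phi(i|x)=P^d(\mathcal S_i|x)$, with the missing mass assigned to $i=1$. By (11), $\|P^d-\Phi\Sigma\|\le12\xi k_0+4\xi$. The sets $\mathcal S_i$ are disjoint and $\mu\le\mu_1$, so the bound on $\Sigma$ holds as well. ∎

The next lemma is related to the bound $q/N$ on the probability that a $q$-state chain first visits a given state at time $N$ [9], and to the steepest increase property of phase-type densities [10]. Here we need a sharp constant and a tail term. One step adapts the classical reverse martingale proof of the ballot theorem.

**Lemma 3.** *Let $t\in(0,1]$, and let $N,l$ be positive integers. Let $A$ be a nonnegative $q\times q$ matrix with row sums at most $e^{-3t/N}$. For every $g\ge0$,*
$$(N-2ql)\|A^Ng\|_\infty\le\Big(1+\frac1l\Big)^2\Big[e^{-1-t}\sum_{s\ge0}\|A^sg\|_1+t\sum_{s>N}\|A^sg\|_1\Big].$$

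*Proof.* By linearity, it suffices to take $g=1_y$ and bound $A^N(x,y)$. This is the total weight of the paths of length $N$ from $x$ to $y$.

*Step 1: Decomposing at a state.* Fix a state $z$. Let $F(u)$ be the weight of the paths from $x$ that first reach $z$ at time $u$. Let $G(v)$ be the weight of the paths of length $v$ from $z$ to $y$ that do not return to $z$. Since $e^{3t/N}A$ is substochastic,
$$\sum_uF(u)e^{3tu/N}\le1.\tag{12}$$

Let $e^{-a}<1$ be the total weight of the excursions from $z$ to its first return. States with no such excursion will play no role. Let $(S_\ell)$ be the random walk with $S_0=0$ whose steps have the normalized law of the excursion length. Put $J_v=\max\{j:S_j\le N-v\}$ for $v\le N$. Decomposing paths at their last visit to $z$, and using $1-e^{-a}\le a$, gives
$$\sum_{s\ge0}A^s(z,y)\ge\frac1a\sum_{v\le N}G(v),\qquad\sum_{s>N}A^s(z,y)\ge\frac1a\sum_{v\le N}G(v)\,\mathbb Ee^{-a(J_v+1)}.\tag{13}$$

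*Step 2: Distributing time among the states.* Let $\omega(s)=1+t(2s/N-1)$. On $[0,N]$ it takes values in $[0,2]$, and $\sum_{s=0}^N\omega(s)=N+1$. Along each path, assign $\omega(s)$ to the state occupied at time $s$. The states visited at most $l$ times receive at most $2ql$ in total.

Suppose that $z$ is visited $\ell+1>l$ times, first at time $u$ and last at time $u+w$. Set $v=N-u-w$. Reversing the order of the $\ell$ excursions preserves the weight of the path and reflects the visit times about $u+w/2$. On average, $z$ therefore receives $(\ell+1)\omega(u+w/2)$. Moreover,
$$\omega(u+w/2)=1+t(u-v)/N\le e^{3tu/N}e^{-t(2u+v)/N}.$$
With $F$, $G$, $a$ and $S_\ell$ depending on $z$, we obtain
$$(N-2ql)A^N(x,y)\le\Big(1+\frac1l\Big)\sum_z\frac1a\sum_{\substack{u+w+v=N\\w\ge1}}F(u)e^{3tu/N}G(v)H(u,v),$$
where
$$H(u,v)=e^{-t(2u+v)/N}\sum_{\ell\ge l}a\ell e^{-a\ell}\,\mathbb P(S_\ell=w).$$
By (12) and (13), it remains to prove that
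$$H(u,v)\le\Big(1+\frac1l\Big)\big[e^{-1-t}+t\,\mathbb Ee^{-a(J_v+1)}\big].\tag{14}$$

*Step 3: A reverse martingale.* The events $\{S_\ell=w\}$ are disjoint, and $se^{-s}\le1/e$. If $u\ge w$, then $2u+v\ge N$ and (14) follows. Assume now that $\rho:=u/w<1$. Then $\rho N=u+\rho(u+v)\le2u+v$, so the prefactor in $H$ is at most $e^{-\rho t}$.

Condition on $J_v=j$. Only $j\ge l$ contributes to $H$. Given this event, the first $j$ steps are exchangeable and $S_j\le u+w$. Hence $S_j/j,\ S_{j-1}/(j-1),\dots,S_1$ is a nonnegative martingale. Stop it when $S_\ell=w$, or at its last term. With $p_\ell=\mathbb P(S_\ell=w\mid J_v=j)$, this gives $\sum_\ell p_\ell\,w/\ell\le(u+w)/j$. Setting $X=a(j+1)/(1+\rho)$, we get
$$\sum_\ell p_\ell\le1,\qquad\sum_\ell\frac{p_\ell}{a\ell}\le\Big(1+\frac1l\Big)\frac1X.\tag{15}$$

For $Y\in[1,2]$ and all $s>0$,
$$se^{-s}\le Ye^{-Y}\Big(2-Y+\frac{Y(Y-1)}s\Big).\tag{16}$$
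Indeed, after multiplication by $s$, the right side is the tangent to $s^2e^{-s}$ at $Y$, and it has nonnegative slope. The function $s^2e^{-s}$ is concave on $[1,2]$ and decreasing beyond $2$, so (16) holds for $s\ge1$. For $s<1$, it follows from the case $s=1$ by monotonicity of both sides.

Take $Y$ to be the point of $[1,2]$ nearest to $X$. By (15) and (16),
$$\sum_\ell p_\ell\,a\ell e^{-a\ell}\le\Big(1+\frac1l\Big)\Psi(X),\qquad\Psi(X)=\begin{cases}1/e,&X\le1,\\Xe^{-X},&1\le X\le2,\\4e^{-2}/X,&X\ge2.\end{cases}$$
Averaging over $j$ will prove (14), once we show that
$$e^{-\rho t}\Psi(X)-te^{-(1+\rho)X}\le e^{-1-t}\qquad(X>0).\tag{17}$$

*Step 4: Proof of (17).* The left side increases on $(0,1]$. On $[2,\infty)$, its derivative multiplied by $X^2$ is at most $4e^{-2}[t(1+\rho)e^{-2\rho}-e^{-\rho t}]$. This is nonpositive because $t\le1$. So it is enough to consider $X\in[1,2]$.

Put $b=X-t\ge0$. After multiplication by $e^{X+\rho t}$, (17) becomes $b+t\le e^{b-1}e^{\rho t}+te^{-\rho b}$. The right side is at least $b(1+\rho t)+t(1-\rho b)=b+t$. ∎

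We can now combine the two lemmas.

*Proof of Proposition 2.* Passing to a subsequence, assume that $Lc\to k\in[3,\infty]$. If $k=\infty$, then (2) and (4) give $1/M_n\ge\sum_{j<n}e^{cj}/(L-1)\to\infty$. So let $k<\infty$.

Put $\tilde K(y|x)=K(y|x)-\nu(y)$. Doeblin's decomposition gives
$$K^n(\cdot|x)=\tilde K^n(\cdot|x)+\sum_{j<n}\nu\tilde K^j,\qquad Q^*=\sum_{j\ge0}\nu\tilde K^j.$$
Choose $y$ attaining $M_n$, and set $f_j=\tilde K^j1_y/Q^*(y)$ and $m_j=\nu f_j$. Then
$$\sum_{j\ge0}m_j=1,\qquad M_n=\|f_n\|_\infty-\sum_{j\ge n}m_j.\tag{18}$$
The norms $\|f_j\|_\infty$ are nonincreasing, and $\|f_{j+1}\|_\infty\le Lm_j$. Hence $\|f_j\|_\infty\le L/j$ and $m_j\le Lc/j$.

Fix a large integer $N$. Until the last line of the proof, limits are taken with $N$ fixed. Let $h=\lfloor n/(N+3)\rfloor$. Apply Lemma 2 to $P=\tilde K/(1-c)$, whose rows are at most $(1+o(1))L\nu$. We obtain $d$, $\Phi$, $\Sigma$ and $q\le k+2$.

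Following the stochastic factorization trick [11], we swap the two factors and put
$$V=(1-c)^hP^{h-d}\Phi,\qquad A=\Sigma V.$$
The row sums of $A$ equal $(1-c)^h$, which tends to $e^{-kt/(N+3)}$. They are eventually at most $e^{-3t'/N}$, where $t'=tN/(N+4)$. By telescoping,
$$\sum_{s\ge0}\|\tilde K^{sh}-(V\Sigma)^s\|\le\|P^d-\Phi\Sigma\|\sum_{s\ge0}s(1-c)^{sh}\to0.\tag{19}$$

For $h\le b<2h$, let $g=\Sigma f_b$. Note that $\|f_b\|_\infty\le L/h=O(1)$ and $b+(N+1)h\le n$. We also have $(V\Sigma)^{N+1}f_b=VA^Ng$ and $A^sg=\Sigma(V\Sigma)^sf_b$. Thus (19) and Lemma 2 give, uniformly in $b$ and $s_0\ge0$,
$$\|f_n\|_\infty\le\|A^Ng\|_\infty+o(1),\qquad\sum_{s\ge s_0}\|A^sg\|_1\le(1+o(1))L\sum_{s\ge s_0}m_{b+sh}+o(1).$$

Apply Lemma 3 with $t'$ and $l=\lfloor\sqrt N\rfloor$, and average over the $h$ values of $b$. Since $L/h\to(N+3)/t$,
$$\|f_n\|_\infty\le\frac{(1+1/l)^2(N+3)}{(N-2(k+2)l)\,t}\Big[e^{-1-t'}+t'\sum_{j\ge(N+2)h}m_j\Big]+o(1).$$
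Because $m_j\le Lc/j$, the terms with $(N+2)h\le j<n$ sum to at most $k/(N+2)+o(1)$. With (18), this yields
$$\limsup M_n\le\frac{e^{-1-t}}t+O(N^{-1/2}),$$
where the implied constant depends only on $k$ and $t$. Now let $N\to\infty$. ∎

## VI. By-product: Privacy Amplification by Iteration

Suppose that data with prior $Q^*$ pass $n$ times through an $\alpha$-LDP mechanism $K$. The pointwise maximal leakage [12] of an output $y$ is $\log\max_xK^n(y|x)/Q^*(y)$, so the worst leakage is $\log(1+M_n)$.

The composition theorem [1, Theorem 5] bounds this quantity by $\log\frac{1+\zeta^n}{1-\zeta^n}$. For $n\ge e^\alpha+C$, Theorem 1 gives the optimal bound $\log(1+\zeta^n)$, which is less than half as large. For a class that includes randomized response on any alphabet, the optimum can be found at every time.

**Theorem 3.** *For all $\alpha>0$ and $n\ge1$, the supremum of $M_n(K)$ over reversible $K\in\mathcal F_\alpha$ with nonnegative eigenvalues equals*
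$$\max_{0\le\lambda\le\zeta}\lambda^{n-1}(L-1-L\lambda).$$
*In particular, it equals $\zeta^n$ exactly when $n\ge e^\alpha+1$.*

*Proof.* The lower bound is (6). For the upper bound, let $\lambda_i\in[0,\zeta]$ be the nontrivial eigenvalues, with eigenfunctions $\varphi_i$ orthonormal in $L^2(Q^*)$. Fix $y$, and put
$$u_j(x)=\frac{K^j(y|x)}{Q^*(y)}-1=\sum_i\lambda_i^j\varphi_i(x)\varphi_i(y),\qquad b_j=-\min u_j\in[0,1].$$
Let $r=1-1/L$, so that $r>\zeta$. Applying (5) to $u_{j-1}+b_{j-1}$ gives $u_j(y)\le L(rb_{j-1}-b_j)$. By telescoping, $\sum_{j\ge1}r^{-j}u_j(y)\le L$, that is,
$$\sum_i\frac{\lambda_i\,\varphi_i(y)^2}{L-1-L\lambda_i}\le1.$$
Hence $u_n(y)\le\max_i\lambda_i^{n-1}(L-1-L\lambda_i)$. This holds for every $y$, so the Cauchy–Schwarz inequality gives the same bound for $u_n(x)$.

The maximum over $\lambda$ is attained at $\min\{\zeta,(1-1/n)(1-1/L)\}$, which proves the last assertion. ∎
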